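\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\bar{\lambda}}
\newcommand{\ii}{\mathrm{i}}

\title{Prescribed-Time Event-Triggered Control for Matrix-Scaled Networks:\\
Two Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sunny and Warier state that their event-triggered controller brings a connected, undirected, matrix-scaled network to consensus at a prescribed time with bounded inputs. Both conclusions are false as stated: a 13-agent network diverges for every gain, and a two-agent network reaches consensus with unbounded inputs. This article gives a short proof of a corrected theorem, assuming, as their proof does, that the triggering thresholds are respected after each synchronous update. Once one constant in the threshold is corrected, consensus holds for all definite scaling matrices and all positive gains, under the original sampling bound. The inputs are bounded when the gain exceeds an explicit value. For symmetric scaling matrices, the threshold needs no correction and twice the original gain bound suffices. The original threshold and gain condition give both conclusions when the triggering parameter and the sampling periods are sufficiently small.
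\end{abstract}

\section{Introduction}

Many coordination tasks ask a group of agents to settle into a pattern using only local information. In scaled consensus, the pattern consists of fixed ratios between the states \cite{roy}. Matrix-scaled consensus replaces the ratios by positive or negative definite matrices, which need not be symmetric, and so allows clusters in more general positions \cite{trinh1,trinh2}.

When the task has a deadline, a gain that grows near the terminal time can enforce it \cite{song}. A change of time variable then turns the design into an asymptotic one \cite{yucelen,kurtoglu}.

Communication can be reduced by transmitting only when an error becomes large relative to the feedback signal \cite{tabuada,dimarogonas}. For average consensus, thresholds built from transmitted states appear in \cite{garcia}, and thresholds checked at sampling instants in \cite{meng,nowzari}. Sunny and Warier \cite{sw} combine these techniques for matrix-scaled networks. Their Theorem~1 asserts prescribed-time consensus and bounded inputs.

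That theorem cannot be proved at its stated strength, because each of its two assertions has a counterexample. We give these examples, together with a corrected theorem that needs an adjusted threshold, small design parameters, or symmetric scaling matrices. Its proof combines the triggering error and the sampling error into one relative error, which yields exponential decay in the transformed time. Consensus and the input bound both follow from this decay. The Jordan form, variation-of-constants formula, invariance principle and separate intersample estimate of \cite{sw} are not needed. We know of no other proof or correction of the theorem.

The tools are standard. The time change is the one used in \cite{sw}, following \cite{yucelen,kurtoglu}. The Laplacian Lyapunov function is used in \cite{dimarogonas,garcia,trinh1,sw}, and the relative-error viewpoint comes from \cite{tabuada}. Our argument for symmetric matrices is a weighted version of that of Nowzari and Cort\'es \cite[Theorems~5.3 and~6.1]{nowzari}, who prove exponential convergence for unscaled agents.

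Section~2 fixes the notation and the problem. Section~3 contains the protocol, the corrected theorem and the counterexamples. Section~4 concludes.

\section{Problem Statement and Preliminaries}

\textit{Notations:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. A real matrix $A$, symmetric or not, is positive definite if $v^TAv>0$ for all $v\ne0$, and negative definite if $-A$ is positive definite. We set $\sgn(A)=1$ and $\sgn(A)=-1$ in these two cases. A vector $v\in\mathbb R^{nd}$ has blocks $v_1,\dots,v_n\in\mathbb R^d$.

\textit{Network graph:} Throughout, $\mathcal G$ is a connected, undirected, simple graph on $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $n_i$, and $N=\max_i n_i$. The Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. With $L=\mathcal L\otimes I_d$,
\[
(Lv)_i=\sum_{j\in\mathcal N_i}(v_i-v_j),\qquad
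|v|_L^2:=v^TLv=\frac12\sum_i\sum_{j\in\mathcal N_i}\|v_i-v_j\|^2,
\]
and $\lambda_2|v|_L^2\le\|Lv\|^2\le\lambda_n|v|_L^2$.

\begin{lemma}[Lyapunov]\label{lem}
Let $B$ be a linear map of a Euclidean space into itself whose eigenvalues have real parts greater than $\alpha$. Then some inner product satisfies $\langle v,Bv\rangle\ge\alpha\langle v,v\rangle$ for all $v$.
\end{lemma}
\begin{proof}
Put $A=B-\alpha I$ and $\langle v,w\rangle=\int_0^\infty(e^{-rA}v)^Te^{-rA}w\,dr$. Then $2\langle v,Av\rangle=\|v\|^2\ge0$.
\end{proof}

\textit{Problem Statement:} Agent $i$ obeys $\dot x_i=u_i$ in $\mathbb R^d$ and has a positive or negative definite scaling matrix $S_i$. Let $M_i=\sgn(S_i)S_i$ and $M=\operatorname{blkdiag}(M_1,\dots,M_n)$. Define
\[
\ul_i=\lambda_{\min}\Big(\frac{M_i+M_i^T}{2}\Big),\qquad
\ol_i=\|M_i\|^2,\qquad
\nu_i=\frac{\ul_i}{n_i},\qquad
\ul=\min_i\ul_i,\qquad
\ol=\max_i\ol_i .
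\]
Note that $0<\ul_i^2\le\ol_i$. Let $\Lambda_1$ be a nonzero eigenvalue of $ML$ with the smallest real part.

Given $T>0$, the goal is to keep the inputs bounded on $[0,T)$ and to have, as $t\to T$,
\[
S_ix_i(t)\to x^v:=\Big(\sum_jM_j^{-1}\Big)^{-1}\sum_j\sgn(S_j)x_j(0)\qquad\text{for all }i .
\]
The matrix $\sum_jM_j^{-1}$ is positive definite, so $x^v$ is well defined.

\section{Distributed Prescribed-Time Event-Triggered Control}

Let $\hat x_i$ be the state last transmitted by agent $i$, with $\hat x_i(0)=x_i(0)$. Put
\[
q_i=S_ix_i,\qquad \hat q_i=S_i\hat x_i,\qquad \epsilon=\hat q-q,\qquad z=L\hat q .
\]
For a gain $\beta>0$, the control law of \cite{sw} is
\begin{equation}\label{control}
u_i=-\frac{\beta}{T-t}\sgn(S_i)\,z_i .
\end{equation}
The agents share sampling instants $0=t_0<t_1<\cdots$, with $t_k\to T$ and, for some $\delta>0$,
\begin{equation}\label{sampling}
t_{k+1}-t_k\le(T-t_k)(1-e^{-\delta}).
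\end{equation}
Fix $\sigma\in(0,1)$ and constants $\rho_i>0$. At a sampling instant, agent $i$ transmits, and so resets $\epsilon_i$ to zero, if
\begin{equation}\label{trigger}
\|\epsilon_i\|\ge c_i\|z_i\|,\qquad c_i=\nu_i\sqrt{\sigma/\rho_i}.
\end{equation}
A transmission changes the neighbors' values of $z$. As in the proof in \cite{sw}, we assume that after the update
\begin{equation}\label{after}
\|\epsilon_i(t_k)\|\le c_i\|z_i(t_k)\|\qquad\text{for all } i \text{ and } k.
\end{equation}
This is enforced by repeating the test among the agents that have not yet transmitted at $t_k$, which takes at most $n$ rounds. The counterexamples below hold whether or not the test is repeated.

The constants chosen in \cite{sw} are
\[
\rho_i^\circ=2(\ol_i+\ol),\qquad \Delta=\frac{(1-\sigma)\ul}{4\beta N\ol}.
\]
Theorem~1 of \cite{sw} assumes $\rho_i=\rho_i^\circ$, $\beta\Real\Lambda_1>1$, and sampling periods less than $(T-t_k)(1-e^{-\Delta})$. It asserts consensus at time $T$ and bounded inputs. The corrected constant, which uses only the data of an agent and its neighbors, is
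\[
\rho_i^*=2\ol_i+\frac{2}{n_i}\sum_{j\in\mathcal N_i}\frac{\nu_i}{\nu_j}\,\ol_j .
\]
We also set
\[
\kappa=\frac{2\beta\delta N\ol}{\ul}=\frac{1-\sigma}{2}\,\frac{\delta}{\Delta},\qquad
\psi=\sqrt\sigma+\kappa,\qquad
\theta=\max_i\sqrt{\sigma\rho_i^*/\rho_i}+\kappa .
\]
If $\delta\le\Delta$, then $\psi\le1-\frac12(1-\sqrt\sigma)^2<1$.

\begin{theorem}\label{main}
Let $\mathcal G$ be connected and undirected, let each $S_i$ be positive or negative definite, and let $\beta>0$. Assume \eqref{control}, \eqref{sampling} and \eqref{after}, together with one of the following:
\begin{itemize}
\item[(a)] $\theta<1$ and $\gamma=(1-\theta)\ul\lambda_2/(1+\theta)^2$. The condition $\theta<1$ holds in particular if $\delta\le\Delta$ and $\rho_i\ge\rho_i^*$ for all $i$.
\item[(b)] $0<\gamma<\Real\Lambda_1$ and $\theta\le\theta_0$, where $\theta_0\in(0,1)$ is a constant depending only on $\mathcal G$, the $S_i$ and $\gamma$.
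\item[(c)] Every $S_i$ is symmetric, $\rho_i=\rho_i^\circ$, $\delta\le\Delta$, and $\gamma=\Lambda_1/(1+\psi)$.
\end{itemize}
Then for every initial state there is a constant $C$ such that, on $[0,T)$,
\begin{equation}\label{rates}
\|S_ix_i(t)-x^v\|\le C(T-t)^{\beta\gamma},\qquad \|u_i(t)\|\le C(T-t)^{\beta\gamma-1}.
\end{equation}
Thus consensus is reached at time $T$, and the inputs are bounded if $\beta\gamma\ge1$.
\end{theorem}

\begin{proof}
Use the time variable $s=\beta\ln(T/(T-t))$, and denote $d/ds$ by a prime. The sampling intervals now have length at most $\beta\delta$. On each of them $z$ is constant and
\[
q'=-Mz,\qquad \epsilon'=Mz .
\]
Hence \eqref{after} gives, at all times,
\begin{equation}\label{error}
\|\epsilon_i\|\le\Big(c_i+\beta\delta\sqrt{\ol_i}\Big)\|z_i\| .
\end{equation}
Since $\sum_iz_i=0$, the sum $\sum_iM_i^{-1}q_i$ is constant, so
\begin{equation}\label{conserved}
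\sum_iM_i^{-1}(q_i-x^v)=0 .
\end{equation}

It suffices to prove that $\|z\|=O(e^{-\gamma s})$. Indeed, $e^{-s}=(1-t/T)^\beta$, so \eqref{control} then gives the input bound. Integrating $q'=-Mz$ shows that $q$ tends to a limit with error $O(e^{-\gamma s})$. By \eqref{error}, $Lq=z-L\epsilon\to0$, so all blocks of the limit are equal. By \eqref{conserved}, they equal $x^v$.

\smallskip
\textit{Case (a).} Write $g=Lq$ and $w=L\epsilon$, so that $z=g+w$, and let $\|v\|_*^2=\sum_i\ul_i\|v_i\|^2$. Since $\nu_j\ge\ul/N$ for all $j$, we have $\sqrt{\rho_i^*}/\nu_i\le2N\sqrt{\ol}/\ul$. Thus \eqref{error} implies $\sqrt{\rho_i^*}\,\|\epsilon_i\|/\nu_i\le\theta\|z_i\|$. Apply Cauchy--Schwarz to the $2n_i$ terms of $w_i=\sum_{j\in\mathcal N_i}(\epsilon_i-\epsilon_j)$, and collect the coefficient of each $\|\epsilon_i\|^2$:
\begin{equation}\label{key}
\sum_i\frac{\ol_i}{\ul_i}\|w_i\|^2
\le\sum_i\frac{2\ol_i}{\nu_i}\sum_{j\in\mathcal N_i}\big(\|\epsilon_i\|^2+\|\epsilon_j\|^2\big)
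=\sum_i\ul_i\frac{\rho_i^*}{\nu_i^2}\|\epsilon_i\|^2
\le\theta^2\|z\|_*^2 .
\end{equation}
By Cauchy--Schwarz, \eqref{key} gives $w^TMz\le\theta\|z\|_*^2$. Since $\ul_i^2\le\ol_i$, it also gives $\|w\|_*\le\theta\|z\|_*$, and therefore
\begin{equation}\label{compare}
(1-\theta)\|z\|_*\le\|g\|_*\le(1+\theta)\|z\|_* .
\end{equation}
The function $V=|q|_L^2$ now satisfies
\[
-\tfrac12V'=z^TMz-w^TMz\ge(1-\theta)\|z\|_*^2\ge\frac{(1-\theta)\ul}{(1+\theta)^2}\|g\|^2\ge\gamma V .
\]
So $\|g\|\le\sqrt{\lambda_nV}=O(e^{-\gamma s})$, and \eqref{compare} gives the same rate for $z$.

\smallskip
\textit{Case (b).} Both $g$ and $w$ lie in $\im L$, and $g'=-B(g+w)$, where $B$ is the restriction of $LM$ to $\im L$. The map $B$ is injective: if $v=Lp$ and $LMv=0$, then $v^TMv=p^TLMv=0$, so $v=0$. Its eigenvalues are therefore nonzero eigenvalues of $LM$, and hence of $ML$.

Fix $\alpha\in(\gamma,\Real\Lambda_1)$ and take the inner product of Lemma~\ref{lem}, with norm $|\cdot|$. By \eqref{key} and \eqref{compare}, $\|w\|_*\le\frac{\theta}{1-\theta}\|g\|_*$. Equivalence of norms gives $\theta_0\in(0,1)$, depending only on $\mathcal G$, the $S_i$ and $\gamma$, such that $|Bw|\le(\alpha-\gamma)|g|$ whenever $\theta\le\theta_0$. Then $(|g|^2)'\le-2\gamma|g|^2$, and \eqref{compare} again gives the rate for $z$.

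\smallskip
\textit{Case (c).} Since $\rho_i^\circ\ge4\ul_i^2$ and $\ul\sqrt{\ol_i}\le\ol$, inequality \eqref{error} implies $2n_i\|\epsilon_i\|\le\psi\|z_i\|$. Using Cauchy--Schwarz in the first and last steps,
\[
|\epsilon|_L^2\le\sum_i2n_i\|\epsilon_i\|^2\le\psi^2\sum_i\frac{\|z_i\|^2}{2n_i}\le\psi^2|\hat q|_L^2 .
\]
As $q=\hat q-\epsilon$ and $\psi<1$, it follows that $(1-\psi)|\hat q|_L\le|q|_L$ and
\[
(1+\psi)\,q^TL\hat q-|q|_L^2=\psi|\hat q|_L^2+(1-\psi)\,\epsilon^TL\hat q-|\epsilon|_L^2\ge0 .
\]
Let $\xi_i=q_i-x^v$ and $W=\xi^TM^{-1}\xi$. In the inner product defined by $M^{-1}$, the matrix $ML$ is self-adjoint and positive semidefinite, and $\xi$ is orthogonal to its kernel by \eqref{conserved}. Hence $\Lambda_1>0$ and $|q|_L^2=|\xi|_L^2\ge\Lambda_1W$. This gives $W'=-2q^TL\hat q\le-2\gamma W$, and so
\[
\|z\|\le\sqrt{\lambda_n}\,|\hat q|_L\le\frac{\sqrt{\lambda_n}}{1-\psi}\,|\xi|_L=O(e^{-\gamma s}).\qedhere
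\]
\end{proof}

For the unmodified protocol, with $\rho_i=\rho_i^\circ$ and $\delta\le\Delta$, Theorem~\ref{main} recovers the following parts of the original statement.
\begin{itemize}
\item If all the $\nu_i$ are equal, then $\rho_i^\circ\ge\rho_i^*$. By (a), consensus holds for every $\beta>0$ and $\sigma\in(0,1)$.
\item If all the $S_i$ are symmetric, the same is true by (c). The inputs are bounded if $\beta\Lambda_1\ge1+\psi$, and in particular if $\beta\Lambda_1\ge2$.
\item If $\beta\Real\Lambda_1>1$, choose $\gamma\in(1/\beta,\Real\Lambda_1)$ in (b). For all sufficiently small $\sigma$ and $\delta$, consensus holds and the inputs tend to zero.
\end{itemize}

We now show that the original statement fails without additional hypotheses. Identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by $a+b\ii$ is the matrix $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. For $a>0$ this matrix is positive definite, with $\ul_i=a$ and $\ol_i=a^2+b^2$. In both examples $\rho_i=\rho_i^\circ$ and equality holds in \eqref{sampling}, so the sampling step in the variable $s$ is the constant $h=\beta\delta$.

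\begin{proposition}[Consensus can fail]\label{star}
Let $\mathcal G$ be the star with center $0$ and leaves $1,\dots,12$. Let $\sigma=1/9$, $\delta=0.9\Delta$, and
\[
S_0=\eta+\ii\sqrt{1-\eta^2},\qquad S_1=\dots=S_{12}=e^{\ii\pi/3}.
\]
Suppose that $q_1(0)=\dots=q_{12}(0)\ne q_0(0)$. If $\eta>0$ is sufficiently small, then for every $\beta>0$ both $|q_1-q_0|$ and $|u_1|$ are unbounded on $[0,T)$.
\end{proposition}

\begin{proof}
For $\eta\le1/2$ the constants are
\[
\rho_i^\circ=4,\qquad \beta\Delta=\frac{\eta}{54},\qquad h=\frac{\eta}{60},\qquad c_0=\frac{\eta}{72},\qquad c_1=\dots=c_{12}=\frac1{12}.
\]
The leaves remain identical. With $y=\hat q_1-\hat q_0$, we have $z_1=y$ and $z_0=-12y$. In one step the center accumulates an error of size $h|z_0|\ge c_0|z_0|$, so it transmits at every sampling instant.

Let $y_0=y(0)$ and $r=1-12hS_0=1-\eta S_0/5$, and note that $|r|<1$. Until the leaves transmit, the values after $k$ steps are
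\[
y=r^ky_0,\qquad \epsilon_1=hS_1\sum_{j=0}^{k-1}r^jy_0=\frac{S_1(1-r^k)}{12S_0}\,y_0 .
\]
The leaves therefore first transmit at the least $k=K$ for which $|1-r^k|\ge|r|^k$. If the test is not repeated after the center transmits, the right side is $|r|^{k-1}$ instead. At that instant all errors vanish, and $y=q_1-q_0=\Gamma y_0$, where
\[
\Gamma=r^K-\frac{S_1(1-r^K)}{12S_0}.
\]

As $\eta\to0$, we have $r=1-\ii\eta/5+O(\eta^2)$. Hence $r^k=e^{-\ii k\eta/5}+O(\eta)$ uniformly for $0\le k\eta/5\le\pi$. The function $|1-e^{-\ii\phi}|=2\sin(\phi/2)$ is strictly increasing on $[0,\pi]$ and equals $1$ at $\phi=\pi/3$. For either form of the test, $K$ is thus finite for small $\eta$, and $r^K\to e^{-\ii\pi/3}$. Since $S_0\to\ii$ and $1-e^{-\ii\pi/3}=e^{\ii\pi/3}$,
\[
\Gamma\to e^{-\ii\pi/3}-\frac{e^{2\ii\pi/3}}{12\ii}=e^{-\ii\pi/3}\Big(1-\frac{\ii}{12}\Big).
\]
This limit has modulus $\sqrt{145}/12>1$. So $|\Gamma|>1$ for small $\eta$, and $\Gamma$ does not depend on $\beta$.

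The cycle now repeats with $\Gamma y_0$ in place of $y_0$. After $m$ cycles, $|q_1-q_0|=|\Gamma|^m|y_0|$ and $|u_1|\ge\beta|\Gamma|^m|y_0|/T$.
\end{proof}

\begin{proposition}[The inputs can be unbounded despite consensus]\label{pair}
Let $n=2$, $S_1=S_2=1+2\ii$, $\beta=8/15$ and $x_1(0)\ne x_2(0)$. Take either $0<\sigma\le4/25$ and $h=1/25$, or $\sigma=4/25$ and $h=1/(25p)$ for a positive integer $p$. Then $\beta\Real\Lambda_1>1$, $\delta<\Delta$, and consensus is reached at time $T$, but $u_1$ is unbounded.
\end{proposition}

\begin{proof}
The nonzero eigenvalues of $ML$ are $2\pm4\ii$, so $\beta\Real\Lambda_1=16/15$. Also $\rho_i^\circ=\rho_i^*=20$ and $h\le1/25<(1-\sigma)/20=\beta\Delta$. Theorem~\ref{main}(a) gives consensus.

Put $y=\hat q_1-\hat q_2$, so that $z_1=-z_2=y$. When an $s$-interval of length $\ell$ has elapsed since the last joint transmission, both errors have size $\sqrt5\,\ell|y|$. The test \eqref{trigger} thus reads $\ell\ge\sqrt\sigma/10$, and both agents transmit exactly at the multiples of $s=1/25$.

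From one transmission to the next, $y$ is multiplied by $1-\frac2{25}(1+2\ii)=(23-4\ii)/25$, and $T-t$ is multiplied by $e^{-3/40}$. Hence $|u_1|^2$ is multiplied by
\[
\frac{109}{125}\,e^{3/20}>\frac{109}{125}\cdot\frac{23}{20}=\frac{2507}{2500}>1.\qedhere
\]
\end{proof}

The two examples correspond to two steps of the argument in \cite{sw}. First, when the double sum is regrouped after Young's inequality, the parameter of an agent is replaced by that of its neighbor. This drops the ratios $\nu_i/\nu_j$ that appear in $\rho_i^*$, and these ratios are far from $1$ in Proposition~\ref{star}. Second, the decay rate of the error-free system is attributed to the event-triggered system, although the error is of the same order as the disagreement. Proposition~\ref{pair} shows that this is wrong. It also shows that, under the original gain condition, neither an arbitrarily small $\sigma$ nor an arbitrarily small $\delta$ suffices alone.

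Theorem~\ref{main} retains two limitations of the protocol: the factor $\beta/(T-t)$ is unbounded, and the sampling instants accumulate at $T$. Both counterexamples use nonsymmetric matrices. For symmetric matrices, we have not determined whether $\beta\Lambda_1>1$ gives bounded inputs for all $\sigma\in(0,1)$ and $\delta<\Delta$.

\section{Conclusion}

The main theorem of \cite{sw} fails in both its consensus assertion and its input bound. On a connected undirected graph, with the thresholds respected after each update, replacing $\rho_i^\circ$ by $\rho_i^*$ restores consensus for all definite scaling matrices under the original sampling bound. An explicit gain condition then keeps the inputs bounded. The original threshold can be kept when the scaling matrices are symmetric, and the original threshold and gain condition can both be kept when $\sigma$ and $\delta$ are sufficiently small.

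\end{document}
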